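# The exact regret constant of stochastic gradient methods on high-dimensional quadratics, with and without tuning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic approximation; Adaptive learning rate; Oracle complexity; Potential theory

## Abstract

Adaptive optimizers try to recover the performance of Newton's method from noisy gradients, with little tuning. This paper determines how much of that performance can be recovered on high-dimensional strongly convex quadratics with independent additive gradient noise. Performance is measured by the regret, which is the excess cost summed over the first $T$ query points. We consider uniformly random Hessian eigenvectors, Gaussian noise whose covariance is a function of the Hessian, and any limiting spectrum satisfying a mild regularity condition. When the dimension tends to infinity before $T$, the least expected regret over all algorithms is $(\Gamma+o(1))\log T$, where $\Gamma$ is the value of an extremal problem over polynomial level curves in the complex plane. One method, whose only input is $T$, attains $\Gamma$ for every such spectrum. Newton's constant is attainable only when the spectrum is a single point. For a Marchenko–Pastur spectrum of ratio $r<1$ and noise covariance proportional to the Hessian, $\Gamma$ is exactly $1/(1-r)$ times Newton's constant, and an explicit momentum method is optimal. For two equally weighted eigenvalues with ratio $\kappa$, the factor has order $\log\kappa/\log\log\kappa$.

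## 1. Introduction

Stochastic gradient descent (SGD) applies one step size to all directions. On an ill-conditioned problem, a step that is long enough for the flat directions amplifies the noise in the steep ones. The stochastic Newton method avoids this conflict, and its iterates attain the Cramér–Rao bound. However, it needs the Hessian.

Many adaptive methods therefore estimate curvature from the gradients that they already observe. Saab, Saab, Phoha, Zhu, and Ray (2022) propose MADAGRAD, in which each coordinate receives a clipped secant step size built from two successive stochastic gradients. Their aims are to imitate Newton's method and to remove tuning. In their stochastic experiments, each minibatch supplies one gradient, evaluated at the current iterate.

This design raises two questions that concern every method of its kind. How close to Newton's method can the query points of such an algorithm stay? How much is lost by not tuning it?

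This paper answers both questions, to leading order and with the exact constant, for quadratics in high dimension. The first answer depends on the whole spectrum of the Hessian and on how the noise is distributed over it. The second answer is that nothing is lost.

### 1.1. Related work

In fixed dimension, adaptive stochastic approximation can eventually learn the Hessian and become efficient (Lai & Robbins, 1979; Wei, 1987). Averaging gives an efficient *output* without learning it (Polyak & Juditsky, 1992), and Jiang and Pananjady (2026) give recent non-asymptotic guarantees for the output. These results do not give dimension-free efficiency of the query points. Ge, Kakade, Kidambi, and Netrapalli (2019) show on a least-squares instance that SGD with any stable step sizes infinitely often queries points that miss the statistical rate by a factor of order $\kappa/\log\kappa$, where $\kappa$ is the condition number. Their bound is specific to SGD.

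With exact gradients, the best asymptotic rate of polynomial methods on a spectral set is given by its Green's function (Driscoll, Toh, & Trefethen, 1998). Pedregosa and Scieur (2020) derive average-case optimal methods, including one for the Marchenko–Pastur law. Lower bounds for randomized algorithms with exact matrix–vector products are proved by Simchowitz (2018), Chewi, de Dios Pont, Li, Lu, and Narayanan (2023), and Dereziński, Epperly, and Meyer (2026). Our reduction to linear methods uses rotational symmetry in the manner of this literature, an idea that goes back to Nemirovsky and Yudin (1983).

Optimizers have also been studied as feedback systems (Lessard, Recht, & Packard, 2016), including the noise amplification of momentum methods (Mohammadi, Razaviyayn, & Jovanović, 2021). We borrow two ideas from control: representing periodic systems by matrix-valued transfer functions (Khargonekar, Poolla, & Tannenbaum, 1985), and trying controllers in turn until a test fails (Fu & Barmish, 1986). Our matrix inequality is modeled on Carleman's resolvent bound (Dunford & Schwartz, 1963, Section XI.6), which corresponds to a single eigenvalue. We know of no earlier exact regret constant over all algorithms for a general spectrum.

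### 1.2. Contributions

All results concern quadratics with independent additive noise. Optimality refers to the model of Definition 3, which has random eigenvectors, Gaussian noise and a regular limiting spectrum, with $d\to\infty$ before $T\to\infty$.

- *Exact regret*: We identify the optimal constant over all algorithms, including randomized ones with unlimited memory that know the spectrum (Theorem 3).
- *No tuning*: One method attains this constant given only the horizon. Its guarantee is uniform in the dimension and needs only a fourth moment of the noise (Theorem 2).
- *Comparison with Newton's method*: The optimal constant exceeds the Cramér–Rao constant whenever the spectrum has at least two points (Corollary 2).
- *Explicit cases*: We obtain a closed form and a simple optimal method for the Marchenko–Pastur law (Theorem 4), and the order of the constant for two eigenvalues (Proposition 4).

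## 2. Problem and proposed method

We minimize

$$f(x)=\tfrac12\langle x-x^*,H(x-x^*)\rangle,\qquad x\in\mathbb R^d,\quad H\succ0 .$$

A query at $x_k$ returns only

$$G_k=H(x_k-x^*)+\xi_k,$$

where the $\xi_k$ are independent and identically distributed, with mean zero and covariance $\Sigma$. An algorithm is any measurable rule that chooses $x_k$ from the earlier answers and a random seed. Its regret is $\mathrm{Reg}_T=\sum_{k=1}^T f(x_k)$.

Let $h_i$ be the eigenvalues of $H$, and let $\Sigma_{ii}$ be the noise variances along corresponding orthonormal eigenvectors. Define

$$\nu_{H,\Sigma}=\sum_{i=1}^d\frac{\Sigma_{ii}}{2h_i}\,\delta_{h_i}.$$

Its total mass $|\nu_{H,\Sigma}|=\frac12\operatorname{tr}(H^{-1}\Sigma)$ is the Cramér–Rao constant. The Newton iteration $x_{k+1}=x_k-H^{-1}G_k/k$ satisfies $\mathbb Ef(x_{k+1})=|\nu_{H,\Sigma}|/k$.

Throughout, $E$ is a nonempty compact subset of $(0,\infty)$. The class $\mathcal I(E,M)$ consists of all instances, in all dimensions, with spectrum in $E$, $\|x^*\|\le M$ and $\mathbb E\|\xi_k\|^4\le M^4$. The positive constants $c$ and $K$ may change from line to line and never depend on $d$.

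**Definition 1.** A real polynomial $p$ is *admissible* for $E$ if $\max_E|p|<1<|p(0)|$. Define a measure $\mathcal N_p$ on the curve $\{|p|=1\}$ by

$$\int\psi\,d\mathcal N_p=\frac1{2\pi}\int_0^{2\pi}\sum_{w:\,p(w)=e^{\mathrm i\vartheta}}\psi(w)\,d\vartheta ,$$

counting roots with multiplicity. For $h\in E$ and a finite measure $\nu$ on $E$, set

$$\gamma_p(h)=\frac1{2\log|p(0)|}\int\frac{h^2}{|h-w|^2}\,d\mathcal N_p(w),\qquad
\Gamma_E(\nu)=\inf_{p\text{ admissible}}\int\gamma_p\,d\nu. \tag{1}$$

We write $\Gamma(\nu)$ when $E=\operatorname{supp}\nu$.

Admissible polynomials of degree one always exist, so $\Gamma_E(\nu)$ is finite. After division by $\deg p$, the measure $\mathcal N_p$ is the equilibrium measure of $\{|p|\le1\}$, and $\log|p(0)|$ is its Green's function at zero. Thus (1) balances two effects: a curve close to the spectrum gives fast convergence, but it amplifies the noise.

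For a nilpotent matrix $C$, write

$$R_w=(I+wC)^{-1}C .$$

This is a matrix polynomial in $w$, and

$$R_h-R_w=(w-h)R_hR_w. \tag{2}$$

**Definition 2.** A *block* is a rational, strictly lower triangular matrix $C$, indexed by $0,\dots,m+1$ with $m\ge1$, such that $C_{k0}>0$ for $k\ge1$ and $\Lambda=C_{m+1,0}^2$ is an integer larger than one. It is *stable* on $E$ if the last row of $R_h$ has Euclidean norm at most $1/2$ for all $h\in E$. Its *rate function* is $\gamma_C(h)=h^2\|R_h\|_F^2/\log\Lambda$.

A block prescribes batch sizes and linear updates, as shown in Algorithm 1. The initial scale $t$ is chosen to make all batch sizes integers, and they remain integers afterwards.

**Algorithm 1** One run of a block $C$ from a point $y$ and a scale $t$

1. Set $b_k=tC_{k0}^2$ for $k=1,\dots,m+1$.
2. For $k=1,\dots,m+1$:
   - Set $z_k=y-\sum_{1\le i<k}C_{ki}\sqrt{b_i/b_k}\,\bar G_i$.
   - If $k\le m$, query $z_k$ exactly $b_k$ times and let $\bar G_k$ be the mean answer.
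3. Replace $(y,t)$ by $(z_{m+1},\Lambda t)$.

There are countably many blocks, and we fix an enumeration of them. Algorithm 2 searches through the first $j$. Theorem 1 supplies the block used in its last step.

**Algorithm 2** Search at level $j$ with horizon $T$

1. List the pairs $(C,\theta)$, with $C$ among the first $j$ blocks and $\theta\in\{1/j,2/j,\dots,j\}$, in nondecreasing order of $\theta$. Let $S$ be their number, and put $B_s=(\log T)^{1-1/(s+3)}$ for $s\ge0$.
2. Set $y=0$. Choose $t$, depending only on $j$, so that all blocks used have integer batch sizes.
3. For $s=1,\dots,S$, carry out *trial* $s$: repeat Algorithm 1 with the $s$th pair until, after some run, one of these tests fails.
   - (a) Every batch of that run satisfies $b_k\|\bar G_k\|^2\le B_s$.
   - (b) $\frac12\sum\langle G_k,x_k-y\rangle\le\theta N\log\Lambda+B_{S+1}$. The sum is over all queries in the trial, $N$ is its number of runs so far, and $y$ is the current point.
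4. Repeat a fixed block that is stable on $[1/j,j]$.

Execution ends as soon as $T$ queries have been made.

Two features of these algorithms are worth noting:

- The number of stored vectors does not depend on $d$.
- They use no estimate of the Hessian or of the noise covariance.

## 3. Optimal regret

We first show that every admissible polynomial can be realized by a block. We then show that every algorithm gives rise to an admissible polynomial.

### 3.1. Upper bounds

**Theorem 1.** *Let $p$ be admissible for $E$, and let $\varepsilon>0$. There is a block $C$, stable on $E$, with $\gamma_C\le\gamma_p+\varepsilon$ on $E$. Repeating any block that is stable on $E$, starting from $y=0$, gives*

$$\mathbb E\,\mathrm{Reg}_T\le\log T\int\gamma_C\,d\nu_{H,\Sigma}+K$$

*on $\mathcal I(E,M)$, where $K$ depends only on $C$, $E$, $M$ and the initial scale.*

**Proof.** *Step 1: regret of a stable block.* In one run, put $\eta_0=\sqrt t\,(x^*-y)$ and $\eta_{m+1}=0$. For $1\le k\le m$, let $\eta_k$ be $\sqrt{b_k}$ times the mean noise in batch $k$. Put $e_0=0$ and $e_k=\sqrt{b_k}(z_k-x^*)$. Algorithm 1 then reads $e_k=-\sum_{i<k}C_{ki}(He_i+\eta_i)$. Along an eigenvector with eigenvalue $h$, this gives

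$$e=-R_h\eta,\qquad \eta_0^{\rm next}=(R_h\eta)_{m+1}, \tag{3}$$

and the regret of the run in that coordinate is $\frac h2\sum_{k\le m}e_k^2$.

The vectors $\eta_1,\dots,\eta_m$ are centered, have covariance $\Sigma$, and are independent of each other and of $\eta_0$. Let $a_l$ be the second moment of the $i$th coordinate of $\eta_0$ in run $l$. Stability gives $a_{l+1}\le\frac14\max\{a_l,\Sigma_{ii}\}$, so $a_l\le\Sigma_{ii}+4^{1-l}a_1$. Summing over the coordinates,

$$\mathbb E[\text{regret of run }l]\le\log\Lambda\int\gamma_C\,d\nu_{H,\Sigma}+K4^{-l}\|\eta_0^{\rm first}\|^2. \tag{4}$$

Run $l$ uses at least $\Lambda^{l-1}$ queries, so at most $2+\log T/\log\Lambda$ runs are started. This proves the regret bound.

*Step 2: a periodic system associated with $p$.* Write $p(w)=\sum_{i=0}^np_iw^i$ with $p_n\neq0$. For fixed degree, $\gamma_p$ depends continuously on $p$, uniformly on $E$. After a small perturbation and rescaling, we may assume that $p_1\ne0$ and that no critical value of $p$ lies on the unit circle.

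Let $J$ be the $n\times n$ lower shift, let $\mathbf e$ be the first coordinate vector, and let $q_i=(-1)^ip_i$ for $1\le i\le n$. Define

$$\mathcal C_0(z)=J+\frac{z}{1-zp(0)}\,\mathbf e\,q^\top .$$

With $A=I+hJ$, we have $hq^\top A^{-1}\mathbf e=p(0)-p(h)$. The rank-one update formulas give

$$\det(I+h\mathcal C_0)=\frac{1-zp(h)}{1-zp(0)},\qquad
(I+h\mathcal C_0)^{-1}=A^{-1}-\frac{hz\,A^{-1}\mathbf e\,q^\top A^{-1}}{1-zp(h)}. \tag{5}$$

For $|z|=1$, the eigenvalues of $\mathcal C_0(z)$ are therefore the $n$ distinct numbers $-1/w$ with $p(w)=1/z$.

*Step 3: making the system normal.* Let $\Pi_i(z)$ be the spectral projections of $\mathcal C_0(z)$, and put $\Omega(z)=\sum_i\Pi_i^*\Pi_i$. This matrix is continuous and positive definite on the circle, and $\Omega(\bar z)=\overline{\Omega(z)}$.

We use the matrix spectral factorization theorem (Wiener & Masani, 1957). It states that a continuous positive definite $\Omega$ equals $F^*F$ almost everywhere on the circle, where $F$ and $F^{-1}$ are bounded and analytic in the disc, and that $F$ is unique if $F(0)\succ0$. By uniqueness, our $F$ has real Taylor coefficients. Multiplying it on the left by a constant orthogonal matrix, we make $F(0)$ lower triangular.

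Set $\mathcal C=F\mathcal C_0F^{-1}$. Then $\mathcal C(0)$ is strictly lower triangular. The eigenvectors of $\mathcal C_0$ are orthogonal in the inner product defined by $\Omega$, so $\mathcal C$ is normal almost everywhere on the circle.

For $h\in E$, (5) shows that $(I+h\mathcal C)^{-1}\mathcal C=h^{-1}(I-(I+h\mathcal C)^{-1})$ is bounded and analytic in the disc. On the circle it is normal, with eigenvalues $1/(h-w)$. By Parseval's identity, the squared Frobenius norms of its Taylor coefficients sum to $\int|h-w|^{-2}d\mathcal N_p$.

*Step 4: truncation.* Form the block lower triangular Toeplitz matrix from the first $N$ Taylor coefficients of $\mathcal C$. It is strictly lower triangular. This construction preserves products and inverses, so

$$h^2\|R_h\|_F^2\le2N\log|p(0)|\,\gamma_p(h)\qquad(h\in E). \tag{6}$$

Since $\operatorname{tr}\mathcal C(z)=-p_1z/(1-zp(0))$, the last of these coefficients has a diagonal entry of modulus at least $c|p(0)|^N$. Take the principal submatrix on consecutive indices that has this entry as its lower left corner. Its $R_h$ is the corresponding submatrix of the previous one, so (6) still holds.

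Multiply its last row by a factor of order $1/N$ that makes the corner an integer. This multiplies the last row of $R_h$ by the same factor and leaves the other rows unchanged. By (6), that row then has norm at most $1/4$ for large $N$. Moreover, $\log\Lambda\ge2N\log|p(0)|-O(\log N)$.

Finally, conjugate by a diagonal matrix of signs to make the first column nonnegative, and slightly perturb the subdiagonal entries other than the corner to obtain a block. For large $N$, it is stable and satisfies $\gamma_C\le\gamma_p+\varepsilon$. □

**Theorem 2.** *There is a universal choice of levels $j=j(T)$ with the following property. For every $E$, $M$, $\varepsilon>0$ and polynomial $p$ admissible for $E$, there is $T_0$ such that Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le\Big(\int\gamma_p\,d\nu_{H,\Sigma}+\varepsilon\Big)\log T$$

*for all $T\ge T_0$ and all instances in $\mathcal I(E,M)$.*

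The proof is given in the Appendix.

### 3.2. Matching lower bound

**Definition 3.** Let $\varrho$ be a probability measure with support $E$, and let $\sigma$ be a positive continuous function on $E$. In dimension $d$, the *rotated model* has

$$H=U\operatorname{diag}(h_1,\dots,h_d)U^\top,\qquad \Sigma=\sigma(H)/d,\qquad x^*=\sigma(H)^{1/2}\omega .$$

Here $U$ is a uniformly random orthogonal matrix, $\omega$ is an independent uniform unit vector, and the noise is Gaussian given the instance. The $h_i\in E$ are deterministic, and their empirical distribution tends to $\varrho$. Thus $\nu_{H,\Sigma}$ tends weakly to

$$d\nu(h)=\frac{\sigma(h)}{2h}\,d\varrho(h).$$

The model is *regular* if, for some $c>0$ and $\alpha<2$, we have $\nu([h-\delta,h+\delta])\ge c\delta^\alpha$ for all $h\in E$ and $0<\delta\le1$. We denote by $\mathrm{Reg}^*_{T,d}$ the infimum of the expected regret over all algorithms, which may know the model.

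Finitely supported laws, densities bounded below on finitely many intervals, and the semicircle and Marchenko–Pastur laws are regular.

For a nilpotent matrix $C$, put

$$\mathcal J(C)=\int h^2\|R_h\|_F^2\,d\nu(h).$$

Let $\mathcal L_T$ be the infimum of $\mathcal J(C)$ over real strictly lower triangular matrices indexed by $0,\dots,T$ with $C_{k0}=1$ for all $k\ge1$.

**Proposition 1.** *In the rotated model, $\liminf_{d\to\infty}\mathrm{Reg}^*_{T,d}\ge\mathcal L_T$ for every $T$.*

**Proof.** Fix $T$. By conditioning on the seed, it suffices to consider one deterministic algorithm for each $d>2T$. Put $\xi_0=x^*$. Define recursively $V_k=\operatorname{span}\{u_i,G_i:1\le i<k\}$, and choose measurably a unit vector $u_k\perp V_k$ with $x_k\in V_k+\mathbb Ru_k$.

Given $G_1,\dots,G_{k-1}$, the posterior density of $(H,x^*)$ relative to its prior is proportional to the product of the $N(0,\sigma(H)/d)$ densities at the points $G_i-H(x_i-x^*)$. Both this product and the prior are invariant under orthogonal maps that fix $V_k$ pointwise. Hence the conditional law of $(H,\xi_0,\dots,\xi_T)$ has the same invariance. It follows that

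$$\mathbb E\langle u_k,H^a\xi_i\rangle^2\le\frac{\mathbb E\|H^a\xi_i\|^2}{d-2T}\longrightarrow0 \tag{7}$$

for all $k$, $i$ and each fixed integer $a\ge0$. A second-moment computation also gives

$$\langle\xi_i,H^a\xi_l\rangle\longrightarrow\delta_{il}\int h^a\sigma\,d\varrho\quad\text{in probability}. \tag{8}$$

By construction, there are random scalars $C_{ki}$ and $D_{ki}$ such that

$$x_k=-\sum_{1\le i<k}C_{ki}G_i+\sum_{1\le i\le k}D_{ki}u_i .$$

With probability tending to one, every $\|\xi_k\|$ is bounded and, because its noise is fresh, every $G_k$ has squared distance at least $\frac12\min\sigma$ from $V_k+\mathbb Ru_k$. If also $\mathrm{Reg}_T\le\mathcal L_T$, then all $x_k$ and $G_k$ are bounded. The Gram matrix of $u_1,G_1,\dots,u_T,G_T$ then has bounded entries and determinant bounded below. On this event, $C$ and $D$ are therefore bounded independently of $d$.

Set $C_{k0}=1$, $e_0=0$ and $e_k=x_k-x^*$ for $k\ge1$. Then

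$$e_k=-\sum_{0\le i<k}C_{ki}(He_i+\xi_i)+\sum_iD_{ki}u_i .$$

Solving this recursion gives $e_k=e_k'+e_k''$. Here $e_k'=-\sum_i(R_H)_{ki}\xi_i$, where each polynomial entry of $R_w$ is evaluated at $H$, and $e_k''$ is a sum of polynomials in $H$ applied to the $u_i$. All these polynomials have degree at most $T$ and bounded coefficients.

By (7), $\langle e_k',He_k''\rangle\to0$. By (8), $\frac12\sum_k\langle e_k',He_k'\rangle-\mathcal J(C)\to0$. Both limits hold in probability, uniformly over bounded coefficients. Since $\langle e_k'',He_k''\rangle\ge0$ and $\mathcal J(C)\ge\mathcal L_T$, we obtain $\mathbb P(\mathrm{Reg}_T\le\mathcal L_T-\varepsilon)\to0$ for every $\varepsilon>0$. □

Every matrix in the definition of $\mathcal L_T$ has operator norm at least $\sqrt T$. The next result needs only this fact and nilpotency.

**Proposition 2.** *If $\nu$ is regular, then every real nilpotent matrix $C$ with $\|C\|\ge\sqrt T$ satisfies*

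$$\mathcal J(C)\ge\Gamma(\nu)\log T-K\sqrt{\log T}$$

*for $T\ge T_0$, where $K$ and $T_0$ depend only on $\nu$.*

**Proof.** We may assume that $\mathcal J(C)\le\Gamma(\nu)\log T$. Let $\beta=\max\{1,\max_E\|R_h\|\}$. If $\|R_h\|=\beta$ and $|w-h|\le1/\beta$, then (2) gives $\|R_w\|\ge\beta/2$. By regularity, either $\beta=1$ or $\mathcal J(C)\ge c\beta^{2-\alpha}$. Hence $\log\beta=O(\log\log T)$.

Choose real unit vectors $a,b$ with $a^\top Cb=\|C\|$, and define

$$p(w)=\frac{a^\top R_wb}{2\beta^2}.$$

Then $|p|\le1/2$ on $E$ and $p(0)\ge\sqrt T/(2\beta^2)$. For large $T$, this polynomial is admissible.

For $h\in E$ and $|\zeta|=1$, consider

$$X=R_h+\frac{R_hb\,a^\top R_h}{2\beta^2(\zeta-p(h))}.$$

The second term has Frobenius norm at most one. The matrix $R_h$ is nilpotent, and $(I+(w-h)R_h)^{-1}R_h=R_w$. Therefore, by (2),

$$\det(I+(w-h)X)=1+\frac{(w-h)\,a^\top R_hR_wb}{2\beta^2(\zeta-p(h))}=\frac{\zeta-p(w)}{\zeta-p(h)} .$$

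The nonzero eigenvalues of $X$ are thus the numbers $1/(h-w)$ with $p(w)=\zeta$, counted with multiplicity. By Schur's inequality, the sum of their squared moduli is at most $\|X\|_F^2$. Hence

$$\sum_{p(w)=\zeta}|h-w|^{-2}\le(\|R_h\|_F+1)^2 .$$

Multiply by $h^2$, average over $\zeta$, and integrate against $\nu$. By (1) and Minkowski's inequality,

$$2\Gamma(\nu)\log p(0)\le\big(\sqrt{\mathcal J(C)}+K\big)^2 .$$

Since $2\log p(0)\ge\log T-O(\log\log T)$, the claim follows. □

**Theorem 3.** *In every regular rotated model,*

$$\lim_{T\to\infty}\liminf_{d\to\infty}\frac{\mathrm{Reg}^*_{T,d}}{\log T}
=\lim_{T\to\infty}\limsup_{d\to\infty}\frac{\mathrm{Reg}^*_{T,d}}{\log T}=\Gamma(\nu).$$

*The same limits hold for the expected regret of Algorithm 2 at level $j(T)$, which does not know the model.*

**Proof.** Propositions 1 and 2 give the lower bound. All instances of the model belong to one class $\mathcal I(E,M)$, and $\int\gamma_p\,d\nu_{H,\Sigma}\to\int\gamma_p\,d\nu$ for each admissible $p$. Apply Theorem 2 and take the infimum over $p$. □

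The worst-case version needs no regularity assumption.

**Corollary 1.** *Fix any compact $E\subset(0,\infty)$. Consider all instances, in all dimensions, with spectrum in $E$, Gaussian noise, $|\nu_{H,\Sigma}|\le1$ and $\|x^*\|^2\le2\max E$. Their minimax expected regret is $(\Gamma^*+o(1))\log T$, where $\Gamma^*=\sup_{|\nu|=1}\Gamma_E(\nu)$.*

**Proof.** The measures on $E$ of mass at most one form a weakly compact set. Finitely many of the open sets $\{\nu:\int\gamma_p\,d\nu<\Gamma^*+\varepsilon\}$ cover it, so Theorem 2 gives the upper bound.

For each $l\ge0$, place mass $2^{-3l/2}$ at each point of a $2^{-l}$-net in $E$ of size $O(2^l)$. Summing and normalizing gives a regular probability measure $\nu_0$ with support $E$. For any probability measure $\nu$ on $E$, the measure $\nu'=(1-2\varepsilon)\nu+\varepsilon\nu_0$ is regular and satisfies $\Gamma(\nu')\ge(1-2\varepsilon)\Gamma_E(\nu)$.

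The constant function $\sigma=2\int h\,d\nu'$ and the law $d\varrho=2h\,d\nu'/\sigma$ realize $\nu'$ by instances that lie in the stated class for large $d$. Apply Theorem 3. □

## 4. Results and discussion

We now evaluate $\Gamma$ analytically in three cases. Put

$$\tau_h(w)=\frac h{h-w},\qquad\Phi(w)=\int|\tau_h(w)|^2\,d\nu(h),\qquad\varphi(t)=t-1-\log t\ge0 .$$

A *test function of weight $A$* is a harmonic function $v$ on $\mathbb C\setminus(E\cup\{0\})$ that tends to zero at infinity and for which $v(w)-A\log|w|^2$ is bounded near zero.

**Proposition 3.** *If $p$ is admissible and $v$ is a test function of weight $A$, then $\int v\,d\mathcal N_p=2A\log|p(0)|$. In particular, $v\le\Phi$ implies $\Gamma_E(\nu)\ge A$.*

**Proof.** On $|\zeta|>\max_E|p|$, consider

$$\sum_{p(w)=\zeta}v(w)-A\log|1-p(0)/\zeta|^2 .$$

This function is harmonic away from $p(0)$ and the critical values of $p$. It is bounded near those points, so they are removable. It tends to zero at infinity, and hence has mean zero on the unit circle. The mean of $\log|1-p(0)/\zeta|^2$ on that circle is $2\log|p(0)|$. □

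### 4.1. Matching Newton's method

**Corollary 2.** *In a regular rotated model, $\Gamma(\nu)\ge|\nu|$, with equality if and only if $E$ is a single point.*

**Proof.** The function $v_0=\int(\log|1-\tau_h|^2+2\operatorname{Re}\tau_h)\,d\nu$ has weight $|\nu|$, and

$$\Delta:=\Phi-v_0=\int\varphi(|1-\tau_h|^2)\,d\nu\ge0 .$$

This proves the inequality. If $E$ is a point, the Hessian is known, so Newton's method and Theorem 3 give equality.

Suppose that $E$ has at least two points. We have

$$|1-\tau_h|^2-1=\frac{h(2\operatorname{Re}w-h)}{|w-h|^2}.$$

Thus the integral defining $\Delta$ is positive on all of $\mathbb C$, and $\Delta\ge c|w|^{-4}$ for large $|w|$. It is also lower semicontinuous and satisfies $\Delta\ge\Phi/4-K$. Hence $\Delta\ge c(1+\Phi)$ on each bounded set.

Consider $v_1=v_0+\operatorname{Re}\int(a(h)\tau_h+b(h)\tau_h^2)\,d\nu$, where $a$ and $b$ are real polynomials. At infinity, the coefficient of $w^{-k}$ in the added integral is $\int(-a+(k-1)b)h^k\,d\nu$. The pairs $(-h^k,(k-1)h^k)$ for $k=1,2,3$ are linearly independent in $L^2(\nu)^2$, because $E$ has two points. We can therefore choose $a$ and $b$ so that $v_1=O(|w|^{-4})$.

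Since also $v_1\le K(1+\Phi)$, we have $\varepsilon v_1\le\Delta$ for some $\varepsilon>0$. The test function $v_0+\varepsilon v_1$ is at most $\Phi$ and has weight $(1+\varepsilon)|\nu|$. □

In this model, no secant rule or other adaptive preconditioner matches Newton's constant unless the Hessian is a multiple of the identity.

### 4.2. Marchenko–Pastur and semicircle spectra

For $0<r<1$, let $h_\pm=(1\pm\sqrt r)^2$, $E=[h_-,h_+]$, $\kappa=h_+/h_-$, and

$$d\nu_r(h)=\frac{\sqrt{(h_+-h)(h-h_-)}}{2\pi rh}\,dh .$$

The measure $\nu$ is proportional to $\nu_r$ in two standard cases:

- The spectrum follows the Marchenko–Pastur law, and $\Sigma$ is proportional to $H$.
- The spectrum follows the semicircle law on $E$, and the noise is isotropic.

**Theorem 4.** *If $\nu$ is proportional to $\nu_r$, then*

$$\frac{\Gamma(\nu)}{|\nu|}=\frac1{1-r}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.$$

*This constant is attained by the method with $x_1=m_1=0$ and*

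$$x_{k+1}=x_k-\frac1k\left(\frac{G_k}{1-r}+\frac{r\,m_k}{(1-r)^2}\right),\qquad m_{k+1}=m_k+\frac{G_k-m_k}k . \tag{9}$$

*In the rotated model, it satisfies $\lim_{k\to\infty}\lim_{d\to\infty}k\,\mathbb Ef(x_k)=\Gamma(\nu)$.*

**Proof.** By homogeneity, take $\nu=\nu_r$, which has mass one. The map $u\mapsto w=-(1-u)(1-ru)/u$ sends the disc $|u|<r^{-1/2}$ conformally onto the complement of $E$ in the Riemann sphere. The measure $h\,d\nu_r$ is the semicircle law on $E$, whose Stieltjes transform is

$$\int\frac{h\,d\nu_r(h)}{h-w}=u. \tag{10}$$

It follows that $\int h^2(h-w)^{-1}d\nu_r=1+wu$. Taking imaginary parts, and extending to real $w$ by continuity, gives

$$\Phi(w)=\frac{\operatorname{Im}(wu)}{\operatorname{Im}w}=\frac{|1-u|^2}{1-r|u|^2}-1+2\operatorname{Re}u .$$

Since $t-1\ge\log t$,

$$\Phi\ge2\operatorname{Re}u+\log|1-u|^2-\log(1-r|u|^2).$$

Now apply concavity of the logarithm to the identity $|1-ru|^2=r|1-u|^2+(1-r)(1-r|u|^2)$. This yields

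$$\Phi\ge2\operatorname{Re}u+\frac1{1-r}\log\left|\frac{1-u}{1-ru}\right|^2 .$$

The points $w=\infty$ and $w=0$ correspond to $u=0$ and $u=1$. The right side is therefore a test function of weight $1/(1-r)$, and $\Gamma(\nu)\ge1/(1-r)$.

For the upper bound, consider an eigenvalue $h=h_i$. The corresponding coordinates of $(\nabla f(x_k),m_k)$ form a vector $Y_k\in\mathbb R^2$ with

$$Y_{k+1}=Y_k-\frac{A_hY_k-b_h\xi_{k,i}}{k},\qquad
A_h=\begin{pmatrix}\frac h{1-r}&\frac{hr}{(1-r)^2}\\-1&1\end{pmatrix},\qquad 
b_h=\begin{pmatrix}-\frac h{1-r}\\1\end{pmatrix}.$$

Let $h_0=(1-r)^2/(2(1+r))$, which is smaller than $h_-$. The matrix $\tilde A=A_h-I/2$ has trace $h/(1-r)$ and determinant $(h/h_0-1)/4$. Its eigenvalues therefore have positive real parts, uniformly on $E$.

The matrices $Q_k=k\,\mathbb EY_kY_k^\top$ satisfy

$$Q_{k+1}=Q_k-\frac{\tilde AQ_k+Q_k\tilde A^\top-\Sigma_{ii}b_hb_h^\top}k+O(k^{-2})(\|Q_k\|+\Sigma_{ii}).$$

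This stable linear recursion gives $\|Q_k-\Sigma_{ii}V\|\le Kk^{-c}(\Sigma_{ii}+(x_i^*)^2)$, where $\tilde AV+V\tilde A^\top=b_hb_h^\top$. Solving these three linear equations,

$$V_{11}(h)=\frac h{2(1-r)}+\frac{1+r}{4(1-r)}\cdot\frac h{h-h_0}.$$

Summing over the coordinates gives $k\,\mathbb Ef(x_k)=\int V_{11}\,d\nu_{H,\Sigma}+O(k^{-c})$, uniformly in $d$. Finally, $\int h\,d\nu_r=1$, and $w=h_0$ corresponds to $u=2/(1+r)$. By (10), $\int V_{11}\,d\nu_r=1/(1-r)$. Summing over $k$ and applying Theorem 3 gives $\Gamma(\nu)\le1/(1-r)$. □

Method (9) combines the current gradient with the average of all earlier gradients, and is a time-varying form of quasi-hyperbolic momentum (Ma & Yarats, 2019).

For comparison, SGD with step $a/k$ and $2ah_->1$ has the classical constant $\int a^2h^2(2ah-1)^{-1}d\nu_r\ge a/2>1/(4h_-)$. At $r=0.9$, it loses a factor of more than $94$ relative to Newton's method. Method (9) loses exactly $10$, and no algorithm loses less in the limit of Theorem 3.

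### 4.3. Two eigenvalues

With exact gradients, conjugate gradients solves a problem with two distinct eigenvalues in two steps. With noise, their ratio still matters, although only weakly.

**Proposition 4.** *For $\nu=\frac12(\delta_1+\delta_\kappa)$, we have $\Gamma(\nu)=\Theta(\log\kappa/\log\log\kappa)$ as $\kappa\to\infty$.*

**Proof.** Put $Q=\int(|\tau_1|^2+|\tau_\kappa|^2)\,d\mathcal N_p$, so that $\Gamma(\nu)=\inf_pQ/(4\log|p(0)|)$. Assume that $\kappa$ is large.

For the upper bound, take $p(w)=A(1-w)(1-w/\kappa)^n$ with $A=\sqrt{\log\kappa}$ and $n=\lceil2\log_2\kappa\rceil$. Since $|p|<1$ on $|w-\kappa|\le\kappa/2$, every root of $p=\zeta$ with $|\zeta|=1$ has $|\tau_\kappa|\le2$. By Rouché's theorem, exactly one root lies in $|w-1|<1$, and it has $|\tau_1|\le2A$. The other roots have $|\tau_1|\le1$. Thus $Q=O(\log\kappa)$, while $2\log p(0)=\log\log\kappa$.

For the lower bound, let $p$ be any admissible polynomial. Put $\tau=(\kappa-1)/(\kappa-w)$. The test function $\log|1-\tau|^2+2\operatorname{Re}\tau$ has weight zero, so

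$$\int\varphi(|1-\tau|^2)\,d\mathcal N_p=\int|\tau|^2\,d\mathcal N_p\le Q .$$

On the disc $\mathcal D=\{|w-1|\le\sqrt\kappa\}$, the first integrand is at least $\frac12\log\kappa$. Hence $\mathcal N_p(\mathcal D)\le2Q/\log\kappa$.

Next, $v=\log|1-\tau_1|^2+2\kappa^{-1}\operatorname{Re}\tau_\kappa$ has weight one. Outside $\mathcal D$, we have $|\tau_1|\le2\kappa^{-1/2}|\tau_\kappa|$ and $|\tau_\kappa/\kappa-\tau_1|\le|\tau_1\tau_\kappa|$. Therefore

$$v\le|\tau_1|^2+2|\tau_1\tau_\kappa|\le8\kappa^{-1/2}|\tau_\kappa|^2\quad\text{outside }\mathcal D .$$

On $\mathcal D$, the inequality $\log t\le t/a+\log a-1$ with $a=\log\kappa$ gives $v\le2|\tau_1|^2/\log\kappa+2\log\log\kappa$. Proposition 3 now yields $2\log|p(0)|\le KQ\log\log\kappa/\log\kappa$. □

**Remark.** The order of the limits is essential, since in fixed dimension the Hessian can eventually be learned. The lower bounds also do not cover known eigenvectors, access to function values, or reuse of one noise sample at several points. Algorithm 2 settles the leading constant only. Its threshold $T_0$ may be very large, and we do not propose it as a practical optimizer.

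## 5. Conclusion

This paper has determined the exact leading regret of stochastic gradient methods in regular rotated quadratic models, with the dimension tending to infinity before the horizon. The constant (1) plays the role for noisy gradients that the Green's function plays for exact ones. It can be attained without knowing the spectrum or the noise level, so the gap to Newton's method comes entirely from the unknown eigenvectors. For the Marchenko–Pastur case of Section 4.2, the gap is exactly $1/(1-r)$, and a method that stores two vectors attains it.

Three questions remain open: the range of finite dimensions in which this constant governs the regret, its analogue for non-quadratic costs, and whether a simple secant rule can replace the search in Algorithm 2.

## Appendix. Proof of Theorem 2

Fix a level $j$ and an instance in $\mathcal I([1/j,j],j)$. Here $K$ depends only on $j$, and all $o(\cdot)$ terms are uniform over this class as $T\to\infty$. We complete the last run, which can only increase the regret.

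Each run uses at least $t/K$ queries and multiplies $t$ by $\Lambda\ge2$. Hence

$$\sum_{\text{runs}}\log\Lambda\le\log T+K, \tag{11}$$

and there are at most $K\log T$ batches. Use the notation of (3), and let $\Xi$ be the maximum of $\|\eta_k\|^2$ over all batches, where $k\ge1$. Each such $\eta_k$ has conditional fourth moment at most $3j^4$. Therefore

$$\mathbb E\,\Xi\le K\sqrt{\log T},\qquad\mathbb P(\Xi>B_0)=o(1). \tag{12}$$

*Step 1: pathwise bounds.* By (3), the quantities $\|e_k\|^2$, $b_k\|\bar G_k\|^2$ and $\|\eta_0^{\rm next}\|^2$ in any run are at most $K(\|\eta_0\|^2+\Xi)$. Conversely, $\sqrt{b_1}\bar G_1=-C_{10}H\eta_0+\eta_1$. A run that passes test (a) in trial $s$ therefore has $\|\eta_0\|^2\le K(B_s+\Xi)$.

Every run is either the first in its trial or follows a run that passed. Induction on $s$ shows that, through the end of trial $s$, all these quantities are at most $K(B_s+\Xi)$.

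*Step 2: regret of a trial.* After $N$ runs of a trial, let $P_N$ be its regret, and let $Z_N=\frac12\sum\langle\eta_k,e_k\rangle$, summed over its batches. The process $Z_N$ is a martingale. The statistic in test (b) equals

$$P_N+Z_N+\tfrac12\Big\langle\sum G_k,\;x^*-y\Big\rangle . \tag{13}$$

The scales grow geometrically, so Step 1 gives $\|\sum G_k\|^2\le Kt(B_S+\Xi)$ at the current scale $t$. It also gives $t\|x^*-y\|^2\le K(B_S+\Xi)$. The last term in (13) thus has modulus at most $K(B_S+\Xi)$, as does the increment of $P_N+Z_N$ in any one run.

All runs of a trial except possibly the last pass test (b). Optional stopping and (12) give

$$\mathbb E[\text{regret of the trial}]\le\theta\,\mathbb E[N\log\Lambda]+o(\log T), \tag{14}$$

where $N$ now denotes its total number of runs.

*Step 3: a good trial rarely fails.* Suppose that $C$ is among the first $j$ blocks, is stable on the spectrum of $H$, and has $g:=\int\gamma_C\,d\nu_{H,\Sigma}\le j$. Choose a trial $s$ that uses $C$ and has $g\le\theta\le g+1/j$. Conditional on reaching this trial, consider $K\log T$ runs of $C$ with the tests ignored.

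The estimate behind (12) allows us to discard an event of probability $o(1)$ and assume that all earlier batch noises, and those in these runs, satisfy $\|\eta_k\|^2\le B_0$. The trial then starts with $\|\eta_0\|^2\le KB_{s-1}$. Stability gives $\|\eta_0^{\rm next}\|\le\frac12\|\eta_0\|+K\sqrt{B_0}$. Since $B_{s-1}=o(B_s)$, test (a) always passes for large $T$.

The influence of the initial $\eta_0$ decays geometrically, so setting it to zero changes $P_N+Z_N$ by at most $KB_{s-1}$. Let $W_l$ be the increment of $P_N+Z_N$ in run $l$ for the process with zero initial value and unrestricted noise. By (4), $\mathbb EW_l\le\theta\log\Lambda$.

For $l'>l$, deleting the noise of the first $l$ runs makes $W_{l'}$ independent of $W_l$. By stability and the fourth-moment bound, this changes $W_{l'}$ by at most $K2^{l-l'}$ in $L^2$, and $\mathbb EW_l^2\le K$. Hence $|\operatorname{Cov}(W_l,W_{l'})|\le K2^{-|l-l'|}$, and every sum of $n$ consecutive terms has variance at most $Kn$.

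Splitting each partial sum into dyadic intervals, as in the Rademacher–Menshov inequality, gives

$$\mathbb E\max_{N\le K\log T}\Big|\sum_{l\le N}(W_l-\mathbb EW_l)\Big|^2\le K\log T\,(\log\log T)^2=o(B_{S+1}^2).$$

Together with (13), this shows that test (b) always passes with probability $1-o(1)$. The algorithm therefore proceeds beyond trial $s$ with probability $o(1)$.

*Step 4: conclusion.* By (11) and (14), trials $1,\dots,s$ contribute at most $(g+1/j+o(1))\log T$. The later trials are reached with probability $o(1)$, so by (14) they contribute $o(\log T)$. The same holds for the last step of Algorithm 2, by (4) and Step 1.

Consequently, there is $T_j$ such that

$$\mathbb E\,\mathrm{Reg}_T\le(g+2/j)\log T\qquad(T\ge T_j)$$

for all instances and blocks considered above. Take the $T_j$ strictly increasing, and use level $j$ when $T_j\le T<T_{j+1}$, with level one for smaller $T$.

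Given $E$, $M$, $p$ and $\varepsilon$, Theorem 1 supplies a block that is stable on $E$ and has $\gamma_C\le\gamma_p+\varepsilon/2$. For all large $j$, this block is among the first $j$, we have $\mathcal I(E,M)\subset\mathcal I([1/j,j],j)$, the bound $g\le j$ holds throughout $\mathcal I(E,M)$, and $2/j\le\varepsilon/2$. The theorem follows. □
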